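\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Lip}{\operatorname{Lip}}

\title{A tree-based surrogate method with near-optimal error\\ on every smooth noisy objective}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Surrogate methods that fit only the data in a small box are cheap, and it is natural to ask what they lose in accuracy. We show that they need lose no more than a logarithmic factor in the number of evaluations, on any smooth objective. To each function $F$ of any H\"older order we attach an explicit rate $r_m(F)$, and we prove that it is the local minimax error of noisy global optimization with $m$ evaluations, up to a factor $\log^3 m$ in the budget. No convexity, unique minimizer or regularity of level sets is assumed. The zooming rates of the bandit literature and the faster Polyak--Tsybakov rates are special cases. One algorithm, which zooms in and then zooms out, attains the rate without knowing the smoothness and at constant average cost per evaluation. We also prove that $\Theta(\log n/\log\log n)$ parallel rounds are necessary and sufficient to attain the rate on every objective with $n$ evaluations and a polylogarithmic overhead.
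\end{abstract}

\section{Introduction}

We study the problem
\begin{equation}\label{eq:problem}
\text{minimize}\quad F(x),\qquad x\in\X=[0,1]^d,
\end{equation}
where an evaluation at $x$ returns $F(x)+\xi$. Given all earlier evaluations, the noise $\xi$ is centered and sub-Gaussian with a known parameter $\sigma>0$. Its law may depend on $x$. After at most $n$ evaluations an algorithm returns a point $\hat x$. Its error is $\Delta(\hat x)$, where $\Delta=F-\min F$. The dimension is fixed, and $\|\cdot\|$ is the maximum norm.

Radial basis function methods \cite{gutmann,regis} attack this problem by fitting a surrogate and using it to choose new points. The ProSRS algorithm of Shou and West \cite{shou} keeps the fits cheap by moving up and down a tree of boxes and using only the data in the current box. In their experiments it was both cheaper and more accurate than Bayesian optimization. Their theorem says that some evaluated point approaches the minimizer. It gives no rate and, as they point out, does not cover the returned point. This leaves open whether local fits on a tree can match the best possible use of the evaluations.

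A worst-case analysis cannot settle this, because over a H\"older class even a nonadaptive design is rate-optimal \cite{paquier}. One needs to know the difficulty of each individual objective. Three lines of work give parts of the answer.

In the bandit literature the error is bounded by counting near-optimal cells in a tree \cite{kleinberg,bubeck}, and this can be done without knowing the smoothness \cite{grill,bartlett,shang}. For Lipschitz functions, the cost of certifying a solution is known function by function \cite{bachoc,montbrun,zhao}. These bounds do not exploit higher derivatives and are never smaller than order $n^{-1/2}$.

The closest work is that of Wang, Balakrishnan and Singh \cite{wang}, who posed the local minimax problem for every H\"older order $\alpha$. They solved it, up to logarithms and an additive $n^{-1/2}$, when the covering and packing numbers of the sublevel sets are governed by their volumes. This condition excludes thin valleys. Their algorithm needs $\alpha$ and the H\"older constant, and they doubted that this could be avoided.

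Finally, at a unique nondegenerate minimum with $\alpha>2$, the optimal error is $n^{-(\alpha-1)/\alpha}$ \cite{polyak,zhang}, which is far below $n^{-1/2}$. Belitser, Ghosal and van Zanten \cite{belitser} attain it with a local polynomial fit in a box whose size is computed from $\alpha$. Here the usual way of adapting to unknown smoothness \cite{shang} fails. It runs several tunings and compares their answers by further evaluations, and $n$ evaluations cannot rank values that differ by much less than $\sigma n^{-1/2}$.

In this work we determine the rate for every smooth objective and give an algorithm, ZIZO (zoom in, zoom out), that attains it. Relative to \cite{wang}, we (1) remove all conditions on the sublevel sets, (2) remove the $n^{-1/2}$ term and identify the quantity that governs smaller errors, (3) adapt to unknown smoothness in all regimes, with smoothness required at one minimizer only, and (4) determine the order of the number of parallel rounds needed.

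Several tools are borrowed. Ranking cells at many precisions comes from StroquOOL \cite{bartlett}. Here the cells are scored through a surrogate, and the precision may increase along a path. The rule for choosing the final box is a form of Lepski's method \cite{lepski}. Measuring the difficulty of one objective by tilting it is an idea from convex optimization \cite{chatterjee}. The lower bound on rounds adapts the geometric gap construction of Tao, Zhang and Zhou \cite{tao} for finitely many arms.

Section~\ref{sec:alg} describes the algorithm and Section~\ref{sec:conv} states the upper and lower bounds. Section~\ref{sec:perf} treats examples, cost and parallel efficiency, and Section~\ref{sec:concl} concludes. The proofs of the theorems are in the appendices.

\section{The ZIZO algorithm}\label{sec:alg}

A small box is good for estimating values, because the surrogate has little bias there. It is poor for estimating slopes, because an error $\tau$ in the values becomes an error $\tau/h$ in the slope on a box of side $h$. Values decide which basin is lowest, while slopes decide where its bottom lies. ZIZO therefore zooms in to find the basin, and then zooms out as far as the wider fit agrees with the narrower ones.

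\subsection{Overview of the algorithm}

The inputs are the budget $n\ge3$, the noise bound $\sigma$, an integer $k\ge1$ and a zoom factor $b\in\{2,4,8,\dots\}$. The algorithm adapts to all smoothness orders in $[1/k,k]$. The choice $b=2$ gives the best error bound, and larger values save rounds. Table~\ref{tab:param} lists the derived parameters. In it, $D$ and $A$ are the constants of Section~\ref{sec:sur}, and $C_0$ is a large constant depending only on $d,k,D,A$.

\begin{algorithm}[h]
\caption{ZIZO}
\begin{algorithmic}[1]
\For{$t=0,\dots,T$} \Comment{Zoom in (Section~\ref{sec:in})}
\State Form the lists $\mathcal L(t,0),\dots,\mathcal L(t,T)$ of cubes of side $b^{-t}$
\State Fit a surrogate on each cube and score its minimizer, in parallel
\EndFor
\State Evaluate the best point of each list again, and call the winner $x^\circ$
\State Fit surrogates on nested cubes around $x^\circ$ \Comment{Zoom out (Section~\ref{sec:out})}
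\State Select the widest fit $g$ that agrees with all narrower fits
\State \textbf{return} the minimizer of $g$ on the widest cube for which it passes a final check, or else $x^\circ$
\end{algorithmic}
\end{algorithm}

\begin{table}[h]
\centering
\caption{Parameters of ZIZO}\label{tab:param}
\begin{tabular}{cll}
\toprule
Parameter & Meaning & Value\\
\midrule
$\ell$ & confidence factor & $\lceil 6\log n\rceil$\\
$T$, $J$ & depths for zooming in and out & $\lceil k\log_b n\rceil$, $\lceil k\log_2 n\rceil$\\
$q_i$ & replications at precision $i$ & $\ell b^{2ki}$\\
$K_i$ & cubes kept for precision $i$ & $\lfloor n/(4(D+1)b^d(T+1)^2q_i)\rfloor$\\
$\nu$ & effective budget & $n/(C_0b^{d+4k}\log^3 n)$\\
$q_*$ & replications after zooming in & $\lceil\ell\nu\rceil$\\
$\tau$, $\eta$ & noise level and tolerance & $\sigma/\sqrt\nu$, $2^{d+1}A\tau$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Local surrogate functions}\label{sec:sur}

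All cubes are closed and axis-parallel. For a cube $Q$ of side $h$ put
\[
\|u\|_Q=\sup_Q|u|+h\Lip_Q(u).
\]
This norm does not increase when $Q$ is replaced by a subcube.

Fix points $z_1,\dots,z_D\in\X$ and Lipschitz functions $\psi_1,\dots,\psi_D$ on $\X$ such that $\sum_lP(z_l)\psi_l=P$ for every polynomial $P$ of degree at most $k$. Set $A=\sum_l\|\psi_l\|_\X\ge1$. Tensor-product polynomial interpolation on a grid of $(k+1)^d$ points is one choice. Multiquadric interpolation with a polynomial tail of degree $k$ on the same grid is another \cite{wendland}.

To fit a surrogate on $Q=v+h\X$ with $q$ replications, we average $q$ evaluations at each point $v+hz_l$, call the averages $\bar y_l$, and set $g(x)=\sum_l\bar y_l\psi_l((x-v)/h)$. Suppose that $|F-P|\le e$ on $Q$ for a polynomial $P$ of degree at most $k$, and that each average is within $e'$ of its mean. Then polynomial reproduction gives
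\begin{equation}\label{eq:fit}
\|g-P\|_Q\le A(e+e').
\end{equation}

\subsection{Zooming in}\label{sec:in}

For each cube $Q$ in the list $\mathcal L(t,i)$ we fit a surrogate with $q_i$ replications and find a minimizer $x_Q$ of the surrogate on $Q$. The \emph{score} of $Q$ in this list is the average of $q_i$ new evaluations at $x_Q$. Lower scores are better. Because the score measures $F$ itself, a bad fit cannot make a cube look better than it is.

The list $\mathcal L(0,i)$ is $\{\X\}$ if $K_i\ge1$ and is empty otherwise. To form $\mathcal L(t+1,i)$, take the $K_i$ best cubes of $\mathcal L(t,i)$ and, if $i\ge1$, the $K_i$ best cubes of $\mathcal L(t,i-1)$. A shorter list is taken whole. Split each of these cubes into $b^d$ equal children. Drawing on the second list lets the search pass from many rough comparisons to a few accurate ones.

At the end, we take the point $x_Q$ of the best cube of each nonempty list and evaluate it $q_*$ more times. The point with the lowest average is $x^\circ$.

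\subsection{Zooming out}\label{sec:out}

Write $h_j=2^{-j}$. For $0\le j\le J$, let $\Omega_j$ be the cube of side $h_j$ centered at $x^\circ$, shifted in each coordinate by the least amount that puts it inside $\X$. These cubes are nested, and $\Omega_j$ contains all points of $\X$ within $h_j/2$ of $x^\circ$. Fit $g_j$ on $\Omega_j$ with $q_*$ replications. Let $\hat\jmath$ be the smallest $j$ such that
\begin{equation}\label{eq:agree}
\|g_j-g_i\|_{\Omega_i}\le2\eta\qquad\text{for all } j<i\le J,
\end{equation}
and put $g=g_{\hat\jmath}$.

For $\hat\jmath\le i\le J$, let $x_i$ minimize $g$ on $\Omega_i$, and evaluate it $q_*$ times. We \emph{accept} $x_i$ if its average exceeds that of $x^\circ$ by at most $5\eta$. The output $\hat x$ is the accepted point with the smallest index, or $x^\circ$ if there is none.

\section{Convergence}\label{sec:conv}

Let $\alpha\in[1/k,k]$ and $L>0$. We call $F$ \emph{$(\alpha,L)$-smooth at $z$} if there is a polynomial $P$ of degree less than $\alpha$ with
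\begin{equation}\label{eq:smooth}
|F(x)-P(x)|\le L\|x-z\|^\alpha\qquad\text{for all }x\in\X.
\end{equation}
The H\"older class $\Sigma(\alpha,L)$ consists of the functions that are $(\alpha,L)$-smooth at every point of $\X$.

Fix a global minimizer $x^*$ and put $\omega_j=Lh_j^\alpha$. Let $N_j$ be the number of dyadic cubes of side $h_j$ in $\X$ that meet $\{\Delta\le\omega_j\}$. Define
\begin{equation}\label{eq:Ws}
W_j=\frac{\sigma^2N_j}{\omega_j^2},\qquad
s_j=\sup_{x\in\X}\Big\{2\omega_j\min\Big(1,\frac{\|x-x^*\|}{h_j}\Big)-\Delta(x)\Big\}.
\end{equation}
The \emph{work} $W_j$ is the number of evaluations needed to resolve $F$ at scale $h_j$ wherever it is nearly optimal. The \emph{sensitivity} $s_j$ measures how far another point can be brought below $x^*$ by a perturbation of height about $\omega_j$ and slope about $\omega_j/h_j$. The rate of $F$ is its sensitivity at the first scale that the budget cannot resolve:
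\begin{equation}\label{eq:rate}
j(m)=\min\{j\ge0:W_j>m\},\qquad r_m(F)=s_{j(m)}.
\end{equation}

Below, the positive constants $c$, $C$ and $m_0$ may depend on $d,k,\alpha,L,\sigma,D,A$ and may change between occurrences. They never depend on $F$, $n$, $m$, $b$ or the number of rounds.

\begin{thm}\label{thm:upper}
Let $F$ be $(\alpha,L)$-smooth at a global minimizer $x^*$. If $m\ge m_0$ and $n\ge Cb^{d+4k}m\log^3n$, then ZIZO uses at most $n$ evaluations in at most $2T+5$ parallel rounds, and with probability at least $1-1/n$,
\[
\Delta(\hat x)\le r_m(F).
\]
\end{thm}
\begin{proof}See Appendix~\ref{app:upper}.\end{proof}

The algorithm does not use $\alpha$ or $L$, so the bound holds for every admissible pair. Away from $x^*$, the objective need not even be continuous.

An algorithm written for one particular $F$ can return $x^*$ at once. A lower bound must therefore either range over a neighborhood of $F$, as in \cite{wang}, or concern algorithms whose answers are reliable on a whole class. We prove both kinds. For a constant $C_1\ge1$ depending only on $d$ and $\alpha$, and with $j=j(m)$, let
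\[
\mathcal N_m(F)=\big\{G\in\Sigma(\alpha,C_1L):\ \sup|G-F|+h_j\Lip(G-F)\le C_1\omega_j\big\}.
\]

\begin{thm}\label{thm:lower}
Let $F\in\Sigma(\alpha,L)$ and $m\ge m_0$, and let the noise be $N(0,\sigma^2)$.
\begin{enumerate}
\item[(a)] For every algorithm with at most $cm$ evaluations, even one designed for $F$, there is $G\in\mathcal N_m(F)$ on which its error is at least $r_m(F)$ with probability at least $2/5$.
\item[(b)] On every $G\in\mathcal N_m(F)$, ZIZO with $b=2$ and $n\ge Cm\log^3n$ has error at most $r_{cm}(F)$ with probability at least $1-1/n$.
\item[(c)] Suppose an algorithm chooses when to stop and, on every $G\in\Sigma(\alpha,C_1L)$, has probability at most $1/10$ of returning a point with error at least $r_m(F)$. Then on $F$ itself it makes more than $cm$ evaluations with probability at least $3/5$.
\end{enumerate}
\end{thm}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

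\section{Performance and cost}\label{sec:perf}

\subsection{Optimization performance on particular objectives}

Table~\ref{tab:rates} evaluates the rate for several shapes. In each row, $N_j$ is obtained by covering the sublevel set, the scale $h=h_{j(m)}$ solves $N_jh^{-2\alpha}\asymp m$, and $s_j$ is read from Eq.~\ref{eq:Ws}. In the third row, for instance, $s_j\asymp\sup_{\rho\le h}(h^{\alpha-1}\rho-\rho^p)$.

\begin{table}[h]
\centering
\caption{Orders of magnitude for large $m$. Here $p=\max_lp_l$ and $e=\sum_l(1-\alpha/p_l)_+$, and $S$ is a compact smooth manifold of dimension $d'$ with more than one point.}\label{tab:rates}
\begin{tabular}{lllll}
\toprule
$\Delta(x)$ & Condition & $N_j$ & $s_j$ & $r_m(F)$\\
\midrule
$0$ & & $h^{-d}$ & $h^\alpha$ & $m^{-\alpha/(2\alpha+d)}$\\
$\sum_l|x_l-x_l^*|^{p_l}$ & $p>\alpha$ & $h^{-e}$ & $h^\alpha$ & $m^{-\alpha/(2\alpha+e)}$\\
$\sum_l|x_l-x_l^*|^{p_l}$ & $1<p\le\alpha$ & $1$ & $h^{(\alpha-1)p/(p-1)}$ & $m^{-(\alpha-1)p/(2\alpha(p-1))}$\\
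$\operatorname{dist}(x,S)^2$ & $\alpha\ge2$ & $h^{-d'}$ & $h^\alpha$ & $m^{-\alpha/(2\alpha+d')}$\\
$\|x-x^*\|$, $x^*$ a vertex of $\X$ & $\alpha>1$ & $1$ & $0$ & $0$\\
\bottomrule
\end{tabular}
\end{table}

The first row is the worst-case rate. The second, with equal exponents, is the rate of \cite{wang}. The third, with $p=2$, is the Polyak--Tsybakov rate, obtained here without convexity and without knowing $\alpha$. The rate need not be a power of $m$. If $\alpha>2$ and $F$ has two nondegenerate wells whose depths differ by a small $\gamma$, then $r_m(F)$ has order $m^{-1/2}$ until $m\asymp\gamma^{-2}$ and then drops to order $m^{-(\alpha-1)/\alpha}$.

\subsection{Comparison with Bayesian optimization}

Knowing the right kernel does not evade the lower bound. For noninteger $\alpha$, the native space of the Mat\'ern kernel of smoothness $\alpha$ is the Sobolev space of order $\alpha+d/2$ \cite{wendland}, which embeds in the H\"older space of order $\alpha$. The perturbations in Appendix~\ref{app:lower} are fixed smooth, compactly supported functions rescaled to width $h$ and height $Lh^\alpha$, so their native norm is $O(L)$. Parts (a) and (c) of Theorem~\ref{thm:lower} therefore hold for every $F$ in a native-space ball, with $G$ restricted to a ball a constant times larger.

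Methods that keep their cumulative regret small, which is the aim of GP-UCB \cite{srinivas}, can be worse by a power of $n$. This is an instance of a known conflict between the two kinds of regret \cite{pure,shamir}. Take $F(x)=\|x-x^*\|_2^2$ with $x^*$ the center of $\X$, and suppose the expected sum of $\Delta$ over the evaluated points is at most $\rho_n$, where $\rho_n\ge\sigma^2$. Put $G_\pm=F\pm2t(x_1-x_1^*)$ with $t^2=\sigma^2/(100\rho_n)$. Every point has error at least $t^2$ for one of $G_\pm$. By Eq.~\ref{eq:tv}, the laws of the runs on $G_\pm$ are within $1/10$ of the law on $F$ in total variation. So on one of $G_\pm$ the error is at least $t^2$ with probability at least $2/5$. Cumulative regret of order $\sqrt n$ thus forces error of order at least $n^{-1/2}$, whereas ZIZO with $k\ge3$ and $b=2$ has error $O((\log^3n/n)^{1-1/k})$ on these functions.

\subsection{Algorithm cost}

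Each evaluation enters one average, each fit has $D$ coefficients, and the best cubes of a list can be selected in linear time. A run therefore takes $O(n)$ arithmetic operations and $O(n/\log n)$ subproblems of fixed size, which we treat as solved exactly. A subproblem either minimizes one surrogate on a cube or computes one norm in Eq.~\ref{eq:agree}. No linear system grows with $n$.

\subsection{Parallel efficiency}

A round is a set of evaluations chosen before any of their results is seen. With $N_{\rm par}$ processors, ZIZO takes at most $n/N_{\rm par}+2T+5$ iterations. For $b=2$ the speedup is therefore linear up to $N_{\rm par}\asymp n/\log n$. The next result shows that using only $R$ rounds costs a factor $n^{\Theta(1/R)}$ in the budget.

\begin{thm}\label{thm:rounds}
Let $n\ge m_0$ and $1\le R\le c\log n/\log\log n$, and let the noise be $N(0,\sigma^2)$.
\begin{enumerate}
\item[(a)] If $R\ge14$, then for a suitable $b$, ZIZO uses at most $R$ rounds and satisfies the error bound of Theorem~\ref{thm:upper} for all $m_0\le m\le n^{1-C/R}$.
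\item[(b)] For every algorithm with $n$ evaluations in $R$ rounds, whose sizes may be chosen adaptively, there is $F\in\Sigma(\alpha,L)$ on which, with probability at least $1/2$, the error exceeds $r_m(F)$ for all $m\ge n^{1-c/R}$.
\end{enumerate}
\end{thm}
\begin{proof}See Appendix~\ref{app:rounds}.\end{proof}

By (b), attaining $r_m(F)$ on every $F$ with $n/m$ polylogarithmic requires $\Omega(\log n/\log\log n)$ rounds, even when $\alpha$ and $L$ are known. Theorem~\ref{thm:upper} with $b\asymp\log n$ matches this.

\section{Conclusion}\label{sec:concl}

Two sequences, the work $W_j$ and the sensitivity $s_j$, determine how accurately a smooth objective can be minimized from noisy values. Fixed-size local surrogates on a tree of boxes attain this accuracy on every objective, up to a factor $\log^3n$ in the budget. This supports the architecture proposed by Shou and West, although our theorems concern ZIZO and not the particular rules of ProSRS. It also gives zooming out a second role besides exploration, since it is the step that yields errors below $n^{-1/2}$. We have not determined the best power of the logarithm, and our constants grow at least exponentially with $d$.

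\appendix

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

We first record how the quantities in Eq.~\ref{eq:Ws} change with the scale. Write $\delta_j(x,y)=\min(1,\|x-y\|/h_j)$, which is a metric.

\begin{lem}\label{lem:scale}
Let $F$ be $(\alpha,L)$-smooth at $x^*$.
\begin{enumerate}
\item[(a)] As $m\to\infty$, $j(m)\to\infty$ uniformly in $F$. If $j(m)\ge1$, then $\omega_{j(m)}\ge2^{-k}\sigma/\sqrt m$, and $j(m')\ge j(m)+a$ for every integer $a\ge0$ and every $m'\ge2^{(d+2\alpha)a}m$.
\item[(b)] Let $B\ge1$, and let $N_j(B)$ count the dyadic cubes of side $h_j$ that meet $\{\Delta\le B\omega_j\}$. There is $C_B$, depending only on $d,k,B$, such that for all large $m$, uniformly in $F$,
\[
N_j(B)\max(1,\sigma^2/\omega_j^2)\le C_Bm\qquad\text{for all }j\le j(m).
\]
\item[(c)] We have $0\le s_j\le2\omega_j$. If $\alpha\le1$ and $j\ge1$, then $s_j\ge\omega_j$.
\item[(d)] If $\alpha>1$ and $i\le j$, then $s_j\le s_i$, and for all $x$,
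\[
\Delta(x)\ge2^{(\alpha-1)(j-i)+1}\omega_j\delta_j(x,x^*)-s_i.
\]
\end{enumerate}
\end{lem}

\begin{proof}
(a) The first claim follows from $N_j\le2^{dj}$, and the second from $W_{j(m)-1}\le m$ and $N_{j(m)-1}\ge1$. The parent of a cube counted by $N_{j+1}$ is counted by $N_j$. Hence $W_{j+1}\le2^{d+2\alpha}W_j$, which gives the third claim.

(b) Take $a=\lceil k\log_2B\rceil+1$. For $j\ge a$ we have $B\omega_j\le\omega_{j-a}$, so $N_j(B)\le2^{da}N_{j-a}$. Thus
\[
N_j(B)\sigma^2/\omega_j^2\le2^{(d+2k)a}W_{j-a}\le2^{(d+2k)a}m.
\]
If $j<a$ or $\omega_j>\sigma$, then $j$ is bounded independently of $F$ and $m$. So is the left side of the claim, which is therefore at most $m$ for large $m$.

(c) The first claim is immediate. If $\alpha\le1$, the polynomial in Eq.~\ref{eq:smooth} is the constant $F(x^*)$. For $j\ge1$ there is a point at distance $h_j$ from $x^*$, and it has $\Delta\le\omega_j$.

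(d) Both claims follow from the definition of $s_i$ and the inequality $\delta_i\ge2^{i-j}\delta_j$.
\end{proof}

\paragraph{Budget and noise.}
Taking $C\ge C_0$ in the theorem gives $\nu\ge m\ge m_0$. The list $\mathcal L(t,i)$ has at most $2b^dK_i$ cubes, each costing $(D+1)q_i$ evaluations, so all the lists together cost at most $n/2$. The later steps cost at most $((T+1)^2+(J+1)(D+1))q_*$, which is at most $n/2$ when $C_0$ is large. Each value of $t$ takes two rounds, and the later steps take three.

The point and size $q$ of each average are fixed before its evaluations are made. The average therefore misses its mean by more than $\sigma\sqrt{\ell/q}$ with conditional probability at most $2n^{-3}$. There are at most $n$ averages. So with probability at least $1-1/n$, every average of size $q_i$ has error at most $\sigma b^{-ki}$ and every average of size $q_*$ has error at most $\tau$. We work on this event.

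Put $j=j(\nu)$, $h=h_j$ and $\omega=\omega_j$, and let $P$ be the polynomial of Eq.~\ref{eq:smooth} at $x^*$. For $m_0$ large, Lemma~\ref{lem:scale}(a) gives $j\ge1$, $\tau\le2^k\omega$ and $h\ge c\nu^{-k/2}\ge n^{-k}$. In particular $j\le J$. Let $t^*$ be the least $t$ with $b^{-t}\le h$. Then $1\le t^*\le T$.

\paragraph{Zooming in.}
Put $w_t=Lb^{-\alpha t}$, and let $i_t$ be the least $i\ge0$ with $\sigma b^{-ki}\le w_t$. Since $\alpha\le k$, we have $i_{t+1}\in\{i_t,i_t+1\}$ and
\[
q_{i_{t+1}}\le\ell b^{4k}\max(1,\sigma^2/w_t^2).
\]
Let $B=4A+4$, and let $\tilde N_t$ count the dyadic cubes of side $b^{-t}$ that meet $\{\Delta\le Bw_t\}$. For $t<t^*$, Lemma~\ref{lem:scale}(b) gives $\tilde N_tq_{i_{t+1}}\le C_B\ell b^{4k}\nu$. If $C_0$ is large in terms of $d,k,D,A$, it follows that
\begin{equation}\label{eq:width}
K_{i_{t+1}}\ge\tilde N_t\ge1\qquad(t<t^*).
\end{equation}
This also shows that $q_{i_{t+1}}\le n$, so $i_{t+1}\le T$.

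We claim that for every $t\le t^*$ the list $\mathcal L(t,i_t)$ has a cube containing $x^*$. This holds for $t=0$, since $K_{i_0}\ge K_{i_1}\ge1$. Suppose $Q$ is such a cube at step $t$. Then $|F-P|\le w_t$ on $Q$, so by Eq.~\ref{eq:fit} the surrogate is within $(2A+1)w_t$ of $F$ on $Q$. Hence $\Delta(x_Q)\le(4A+2)w_t$. Any cube $Q'$ in the list that scores no worse than $Q$ then satisfies
\begin{equation}\label{eq:score}
\Delta(x_{Q'})\le Bw_t.
\end{equation}
There are at most $\tilde N_t$ such cubes, counting $Q$. If $t<t^*$, Eq.~\ref{eq:width} shows that the children of $Q$ enter $\mathcal L(t+1,i_{t+1})$. This proves the claim.

Applying Eq.~\ref{eq:score} to the best cube of $\mathcal L(t^*,i_{t^*})$ gives $\Delta(x^\circ)\le B\omega+2\tau$. An accepted point has error at most $\Delta(x^\circ)+5\eta+2\tau$, and $4\tau\le\eta$. Therefore
\begin{equation}\label{eq:rough}
\max\{\Delta(x^\circ),\Delta(\hat x)\}\le B\omega+6\eta\le B'\omega,\qquad B'=B+6\cdot2^{d+k+1}A.
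\end{equation}

\paragraph{Zooming out.}
Let $s=r_m(F)$. By Lemma~\ref{lem:scale}(a), we can make $j-j(m)$ exceed any given constant by taking $C$ large in the theorem. If $\alpha\le1$, this gives $s\ge\omega_{j(m)}\ge B'\omega$. Whenever $s\ge B'\omega$, Eq.~\ref{eq:rough} finishes the proof. So assume that $\alpha>1$ and $s<B'\omega$. For $C$ large, Lemma~\ref{lem:scale}(d) gives
\begin{equation}\label{eq:growth}
\Delta(x)\ge16B'\omega\,\delta_j(x,x^*)-s\qquad\text{for all }x.
\end{equation}

Thus every point with $\Delta\le B'\omega$ lies within $h/8$ of $x^*$. This has two consequences. First, by Eq.~\ref{eq:rough}, both $x^*$ and $\hat x$ are within $h/4$ of $x^\circ$, so they lie in $\Omega_j$. Second, $N_j\le2^d$, and since $W_j>\nu$ we get $\omega\le2^{d/2}\tau\le\eta$. The unknown bias at scale $h$ is therefore bounded by a known multiple of the noise level.

Because $x^*\in\Omega_j$, we have $|F-P|\le\omega$ on $\Omega_j$. Eq.~\ref{eq:fit} gives $\|g_i-P\|_{\Omega_i}\le A(\omega+\tau)\le\eta$ for all $i\ge j$, whether or not $\Omega_i$ contains $x^*$. Hence $j$ satisfies Eq.~\ref{eq:agree}. It follows that $\hat\jmath\le j$ and $\|g-P\|_{\Omega_j}\le3\eta$.

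Let $x\in\Omega_j$ satisfy $g(x)\le g(x^*)$. Since $F(x^*)=P(x^*)$, $\alpha>1$ and $\|x-x^*\|\le h$,
\begin{equation}\label{eq:slope}
\begin{split}
\Delta(x)&\le(F-P)(x)+(P-g)(x)-(P-g)(x^*)\\
&\le L\|x-x^*\|^\alpha+3\eta\|x-x^*\|/h\le4\eta\,\delta_j(x,x^*).
\end{split}
\end{equation}
In particular $\Delta(x_j)\le4\eta$, so $x_j$ is accepted. The output is then $x_i$ for some $i\le j$. It minimizes $g$ on a cube containing $x^*$, and we have seen that it lies in $\Omega_j$. So Eq.~\ref{eq:slope} applies to $\hat x$. Using $8\eta\le16B'\omega$ and then Eq.~\ref{eq:growth},
\[
2\Delta(\hat x)\le16B'\omega\,\delta_j(\hat x,x^*)\le\Delta(\hat x)+s.
\]
Hence $\Delta(\hat x)\le s=r_m(F)$. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Let $\mathbb P_F$ be the law of a run on $F$. For Gaussian noise, the chain rule for relative entropy and Pinsker's inequality give
\begin{equation}\label{eq:tv}
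\operatorname{TV}(\mathbb P_F,\mathbb P_G)^2\le\frac1{4\sigma^2}\,\mathbb E_F\sum_x(F(x)-G(x))^2,
\end{equation}
where the sum runs over the evaluated points, with multiplicity.

Put $j=j(m)$, $h=h_j$ and $\omega=\omega_j$. Fix a $C^\infty$ function $\phi:\mathbb R^d\to[0,1]$ that equals $1$ for $\|t\|\le1/2$ and $0$ for $\|t\|\ge1$. We use the perturbations
\[
u_z(x)=4\omega\,\phi\Big(\frac{x-z}h\Big),\qquad
v_l(x)=4\omega\,\frac{x_l-x_l^*}h\,\phi\Big(\frac{x-x^*}{2h}\Big)\quad(1\le l\le d).
\]
They are bounded by $8\omega$. By Taylor's theorem and scaling, $F\pm u_z$ and $F\pm v_l$ belong to $\mathcal N_m(F)$ once $C_1$ is large in terms of $d$ and $\alpha$.

\paragraph{Parts (a) and (c).}
Consider an algorithm that makes at most $cm$ evaluations and may decline to answer. Let $\pi$ be the probability that it answers on $F$. We show that for some $G\in\mathcal N_m(F)$,
\begin{equation}\label{eq:claim}
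\mathbb P_G(\text{it answers with error at least }s_j)\ge\pi/2-1/10.
\end{equation}
Part (a) is the case $\pi=1$. For (c), interrupt the algorithm if it asks for more than $cm$ evaluations. Then Eq.~\ref{eq:claim} gives $\pi\le2/5$.

We may assume $\pi>0$. Let $Z$ be a maximal subset of $\{\Delta\le\omega\}$ with pairwise distances at least $2h$. By maximality $N_j\le6^d|Z|$. Since $W_j>m$,
\begin{equation}\label{eq:blind}
m\omega^2/\sigma^2\le6^d|Z|.
\end{equation}

Suppose first that $|Z|\ge4$. The open balls $U_z$ of radius $h$ around the points $z\in Z$ are disjoint. Under $\mathbb P_F$, let $n_z$ be the expected number of evaluations in $U_z$, and let $\pi_z$ be the probability of an answer in $U_z$. By averaging, some $z$ has $n_z/(cm)+\pi_z/\pi\le2/|Z|$. Take $G=F-u_z$. Then $G(z)\le F(x^*)-3\omega$, while $G\ge F(x^*)$ outside $U_z$. So an answer outside $U_z$ has error at least $3\omega\ge s_j$ for $G$, and under $\mathbb P_F$ such an answer has probability at least $\pi/2$. By Eqs.~\ref{eq:tv} and \ref{eq:blind}, the squared total variation distance is at most $8\cdot6^dc$. This proves Eq.~\ref{eq:claim} for $c$ small.

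Now suppose that $|Z|\le3$. Since $F$ is continuous, some $z$ attains the supremum defining $s_j$. If $\|z-x^*\|\ge h$, let $u=u_z$. Otherwise choose $l$ with $|z_l-x_l^*|=\|z-x^*\|$, and let $u=\pm v_l$ with the sign that makes $u(z)\ge0$. In both cases $u(z)-u(x^*)=4\omega\delta_j(z,x^*)$. For any $x$, the sum of its errors for $F+u$ and $F-u$ is
\begin{align*}
2F(x)-\min(F+u)-\min(F-u)&\ge2F(x^*)-(F+u)(x^*)-(F-u)(z)\\
&=4\omega\delta_j(z,x^*)-\Delta(z)\ \ge\ 2s_j.
\end{align*}
So for one choice of $G=F\pm u$, an answer with error at least $s_j$ for $G$ has $\mathbb P_F$-probability at least $\pi/2$. By Eqs.~\ref{eq:tv} and \ref{eq:blind}, the squared total variation distance is at most $48\cdot6^dc$. Again Eq.~\ref{eq:claim} follows.

\paragraph{Part (b).}
Let $G\in\mathcal N_m(F)$ have a minimizer $x'$. A superscript $G$ marks quantities defined from $G$, $x'$ and the constant $C_1L$. For $i\le j$ we have $\{\Delta^G\le C_1\omega_i\}\subseteq\{\Delta\le3C_1\omega_i\}$. Lemma~\ref{lem:scale}(b) then gives $j^G(Cm)\ge j$. By Theorem~\ref{thm:upper}, it is enough to show that $s_i^G\le s:=r_{cm}(F)$ for all $i\ge j$. By Lemma~\ref{lem:scale}(a), we can make $j-j(cm)$ exceed any given constant by taking $c$ small and $m_0$ large.

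If $\alpha\le1$, then $s_i^G\le2C_1\omega\le\omega_{j(cm)}\le s$. If $\alpha>1$, Lemma~\ref{lem:scale}(d) gives $\Delta(x)\ge8C_1\omega\delta_j(x,x^*)-s$. The function $G-F$ changes by at most $2C_1\omega\delta_j(x,x^*)$ between $x^*$ and $x$. Since $\Delta\ge\Delta/2$,
\[
G(x)-G(x^*)\ge2C_1\omega\,\delta_j(x,x^*)-s/2.
\]
Taking $x=x'$ shows that $2C_1\omega\delta_j(x',x^*)\le s/2$. Hence for every $x$,
\[
2C_1\omega\,\delta_j(x,x')-\Delta^G(x)\le2C_1\omega\,\delta_j(x,x^*)+s/2-(G(x)-G(x^*))\le s.
\]
So $s_j^G\le s$, and $s_i^G\le s_j^G$ for $i\ge j$ by Lemma~\ref{lem:scale}(d). \qed

\section{Proof of Theorem~\ref{thm:rounds}}\label{app:rounds}

For (a), let $b$ be the least power of two that is at least $n^{4k/R}$. Then $2T+5\le R/2+7\le R$. Since $\log n\le n^{1/R}$, the overhead $Cb^{d+4k}\log^3n$ in Theorem~\ref{thm:upper} is $n^{O(1/R)}$. The rest of this appendix proves (b).

\paragraph{The objectives.}
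Let $\beta=1+2\alpha/d$, $\lambda_0=(C_2R^3n)^{1/(\beta R+1)}$ and $\lambda=\lceil\lambda_0\rceil$, where $C_2\ge1$ is a large constant. For $c$ small, the bound on $R$ gives $\lambda_0\ge n^{1/((\beta+1)R)}\ge\log^8n\ge R$.

Divide $\X$ into $M$ equal cubic cells of side $2H$, where $M$ is the least $d$th power that is at least $7\lambda^R$. For a small constant $\kappa$ and $0\le r\le R$, put
\[
\gamma_r=\kappa H^\alpha\lambda^{-r/2},\qquad M_r=3\lambda^{R-r}.
\]
Note that $\lambda^R/\gamma_0^2\asymp\lambda^{\beta R}$. Assign a \emph{gap} to each cell as follows. One special cell has gap $0$. For $1\le r\le R$, exactly $M_r$ cells have gap $\gamma_r$. The remaining cells, at least $M_0$ in number, have gap $\gamma_0$. On a cell with center $z$ and gap $\gamma$, define
\[
F(x)=\kappa H^\alpha\big(\phi(2t)\|t\|_2^\alpha+1-\phi(2t)\big)+\gamma\phi(t),\qquad t=(x-z)/H.
\]
The pieces join smoothly and $\|t\|_2^\alpha$ is H\"older of order $\alpha$, so $F\in\Sigma(\alpha,L)$ for $\kappa$ small. Also $\min F=0$, and on this cell $F(x)\ge\max(\gamma,\kappa\|x-z\|^\alpha)$.

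It follows that $N_j$ is at most a constant times the number of cells with gap at most $\omega_j$. When $2\omega_j\ge\gamma_R$, this number is at most $C\lambda^R\omega_j^2/\gamma_0^2$. For these $j$, and $n$ large,
\[
W_j\le C\lambda^{\beta R}\le C\lambda_0^{\beta R}\le CR^3n/\lambda_0\le n/\sqrt{\lambda_0}\le n^{1-c/R}.
\]
Hence $r_m(F)\le2\omega_{j(m)}<\gamma_R$ for all $m\ge n^{1-c/R}$. Every point outside the special cell has error at least $\gamma_R$. It remains to show that, for some arrangement of the gaps, the output lies in the special cell with probability at most $1/2$.

\paragraph{Hiding the special cell.}
Assign each boundary point to one cell, and arrange the gaps uniformly at random. Let $\mathbb P_*$ be the joint law of the arrangement, the algorithm's random seed and the run. Let $\mathbb P_r$ be the same law with the gap of the special cell changed to $\gamma_r$. Under $\mathbb P_r$, given the objective, the seed and the run, the special cell is uniform among at least $M_r+1$ cells.

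Let $\epsilon_r$ be the total variation distance between $\mathbb P_*$ and $\mathbb P_r$ on the arrangement, the seed and the first $r$ rounds. Then $\epsilon_0=0$. For $r<R$, let $E_r$ be the event that the first $r+1$ rounds place more than $8Rn/M_r$ evaluations in the special cell. Markov's inequality gives $\mathbb P_r(E_r)\le1/(8R)$. The points of round $r+1$ are determined by the seed and the first $r$ rounds, so $\mathbb P_*(E_r)\le\epsilon_r+1/(8R)$.

Now run $r+1$ rounds, but halt just before the number of evaluations in the special cell would exceed $8Rn/M_r$. The halted run reveals whether $E_r$ occurs, and outside $E_r$ it equals the original run. The objectives under $\mathbb P_*$ and $\mathbb P_{r+1}$ differ only on the special cell, and by at most $\gamma_{r+1}$. By Eq.~\ref{eq:tv}, applied for each arrangement, the squared total variation distance between the halted runs is at most
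\[
\frac{2Rn\gamma_{r+1}^2}{\sigma^2M_r}\le\frac{CRn}{\lambda^{\beta R+1}}\le\frac1{64R^2},
\]
where $C$ does not depend on $C_2$ and the last step holds for $C_2$ large. Therefore
\[
\epsilon_{r+1}\le\mathbb P_*(E_r)+\frac1{8R}\le\epsilon_r+\frac1{4R},
\]
and $\epsilon_R\le1/4$. Under $\mathbb P_R$ the output lies in the special cell with probability at most $1/(M_R+1)=1/4$. Under $\mathbb P_*$ this probability is therefore at most $1/2$, and the same holds for at least one fixed arrangement. \qed

\end{document}
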